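# Statistical Analysis of the Orthogonalization Step in Undersampled Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension of the data exceeds the sample size, null space LDA (NLDA), orthogonal LDA (OLDA) and uncorrelated LDA (ULDA) usually find the same subspace, in which every training class collapses to a point. NLDA and OLDA then coincide, and they differ from ULDA only by a final QR decomposition. This step leaves the training objective unchanged, yet it can change the test accuracy considerably. Ye and Xiong (2006) observed the effect and left its cause open.

In this paper, we determine what the step does. Under a fourth moment bound and a regularity condition on the Gram matrix, we show that squared Euclidean distances between the collapsed classes converge, up to an explicit scale and shift, to squared population Mahalanobis distances. It follows that, for a fixed distribution, the population Fisher criterion of OLDA is asymptotically at least that of ULDA for every pair of classes. The gain can be arbitrarily large. When the distribution varies with the sample size, we find the sharp constant in this comparison. For equally likely Gaussian classes with any fixed covariance operator of infinite rank, no regularity condition is needed, and OLDA is Bayes consistent if and only if one spectral quantity tends to one. With three or more classes, ULDA is inconsistent for almost all means. Finally, we give a calibration of OLDA, free of tuning parameters, that is asymptotically the best classifier on the null space.

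**Keywords:** linear discriminant analysis, null space, orthogonalization, Mahalanobis distance, benign overfitting

## 1. Introduction

Linear discriminant analysis (LDA) measures the separation of classes relative to the variation within them. With fewer observations than dimensions, the within-class scatter matrix is singular and the classical method is undefined. NLDA (Chen et al., 2000; Huang et al., 2002) responds by working in the null space of that matrix. ULDA and OLDA (Ye, 2005) maximize a generalized criterion. ULDA makes the resulting features uncorrelated, and OLDA goes on to orthogonalize the discriminant vectors.

Ye and Xiong (2006) proved that NLDA and OLDA are equivalent under a rank condition C1, which follows from linear independence of the data (their condition C2). They also compared OLDA with ULDA on nine high-dimensional data sets. On the five with at most seven classes, the accuracies differed by less than half a percentage point. On the four with at least fourteen classes, OLDA won by between one and five points. They suggested that the redundancy introduced by orthogonalization might protect against overfitting. Raitoharju and Iosifidis (2019) reported gains from the same step in class-specific discriminant analysis. The training objective cannot account for such gains, since both methods maximize it.

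Later work connected these methods to interpolation. Ye (2007) identified ULDA with least squares under C1, and Ahn and Marron (2010) studied the collapse of the classes as data piling. The risk of minimum norm regression is now well understood (Bartlett et al., 2020; Hastie et al., 2022; Mallinar et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). For several classes, Thrampoulidis et al. (2020) computed the error of least squares on spherical Gaussian mixtures, while Wang et al. (2021) and Wu and Sahai (2023) gave conditions under which the error of the interpolator vanishes. Bing and Wegkamp (2022) bounded the excess risk for two classes in a latent Gaussian model, using a held-out sample to correct the intercept. Orthogonalization has no effect with two classes, and the multiclass results do not treat it. We know of no earlier theorem that compares the test performance of OLDA and ULDA.

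Our explanation starts from a classical fact. LDA amounts to regressing class codes on the data and then measuring distance with the inverse covariance of the residuals. Omitting the second step can mask some classes (Hastie et al., 1994). In undersampled problems all training residuals are zero, so that step appears impossible. We show that the QR decomposition carries it out nevertheless: for a fixed distribution, its triangular factor $R$ has $R^TR$ asymptotically proportional to the *population* residual covariance. The consequences are as follows.

- Without a parametric model, Euclidean distances in the null space estimate the Mahalanobis distances between the classes, even when the classifier itself is inconsistent (Corollary 3.1).
- OLDA asymptotically dominates ULDA on every pair of classes, for arbitrary means and priors. If the distribution varies with the sample size, the comparison holds up to a sharp constant (Theorem 4.1). With many classes, ULDA can be near chance on half of the pairs while OLDA is nearly perfect (Theorem 4.2).
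- For Gaussian classes we obtain the pairwise errors of OLDA for every covariance spectrum, and we characterize its Bayes consistency (Theorem 5.2).
- Pairwise dominance does not always extend to the overall error (Remark 2). A calibrated form of OLDA dominates both methods in overall error (Theorem 6.1).

Section 2 reviews the algorithms, and Section 3 derives the scatter matrices of transformed test data. Section 4 compares OLDA with ULDA. Gaussian classes are treated in Section 5 and the calibrated algorithm in Section 6. Section 7 concludes. Table 1 collects the notation.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$, $m$, $k$ | sample size, dimension, number of classes | $\pi_i$, $\mu_i$, $c_i$ | prior, mean, sample centroid |
| $S_w,S_b,S_t$ | sample scatter matrices | $\Sigma_w,\Sigma_b,\Sigma_t$ | population scatter matrices |
| $\phi_i$ | code of class $i$ | $\Delta_{ij}$ | Mahalanobis distance |
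| $\kappa$ | implicit regularization | $\alpha$ | variance inflation |

Table 1: Notation.

## 2. Orthogonal and Uncorrelated LDA

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)$. Here $y\in\{1,\dots,k\}$, and $x$ lies in $\mathbb R^m$ or in a separable Hilbert space, with $E\|x\|^2<\infty$. The number $k$ and the priors $\pi_i>0$ are fixed. The distribution may otherwise depend on $n$, and limits of random quantities are in probability. All the methods are translation invariant, so we take $Ex=0$. Put
$$\Sigma_w=E(x-\mu_y)(x-\mu_y)^T,\qquad \Sigma_b=E\mu_y\mu_y^T,\qquad \Sigma_t=\Sigma_w+\Sigma_b,$$
and let $S_w,S_b,S_t$ be the same matrices for the empirical distribution.

We speak of a *fixed model* if the distribution does not depend on $n$, the means are distinct, and they lie in the range of $\Sigma_w^{1/2}$. The distances $\Delta_{ij}=\|\Sigma_w^{-1/2}(\mu_i-\mu_j)\|$ are then finite. A fixed model of infinite dimension, as used for images or curves, is undersampled for every $n$.

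An orthonormal basis of the mean zero functions of $y$ gives codes $\phi_1,\dots,\phi_k\in\mathbb R^{k-1}$ with
$$E\phi_y=0,\qquad E\phi_y\phi_y^T=I,\qquad \phi_i^T\phi_j=\delta_{ij}/\pi_i-1.$$
Let $H=Ex\phi_y^T$ and $d_{ij}=\phi_i-\phi_j$. Then $\mu_i=H\phi_i$, $\Sigma_b=HH^T$ and $\|d_{ij}\|^2=1/\pi_i+1/\pi_j$.

The ULDA transformation $G$ consists of the eigenvectors of $S_t^+S_b$ with nonzero eigenvalues, normalized by $G^TS_tG=I$. OLDA uses the orthonormal factor in its QR decomposition. NLDA uses an orthonormal basis of $\mathcal N=\mathrm{range}(S_t)\cap\mathrm{null}(S_w)$. As in Ye and Xiong (2006), the transformed data are classified by the nearest neighbor rule. The next lemma restates the known equivalences in the form we need.

**Lemma 2.1** *Suppose that the training points are affinely independent and that every class occurs. Let $\psi(x)=W^Tx+\text{const}$ satisfy $\psi(x_l)=\phi_{y_l}$ for all $l$, with the columns of $W$ of minimum norm. Then each method ranks the classes by*
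$$(\psi(x)-\phi_i)^TD\,(\psi(x)-\phi_i),$$
*where $D=D^O=(W^TW)^{-1}$ for OLDA and NLDA, and $D=D^U=(W^TS_tW)^{-1}$ for ULDA. Moreover $W^TS_bW=W^TS_tW\to I$.*

**Proof** The ranks of $S_t$ and $S_w$ are $n-1$ and $n-k$, so $\dim\mathcal N=k-1$. Every $w\in\mathcal N$ satisfies $S_t^+S_bw=w$, and $\mathrm{rank}(S_b)\le k-1$. Hence all three transformations span $\mathcal N$. The columns of $W$ lie in $\mathrm{range}(S_t)$ by minimality, and in $\mathrm{null}(S_w)$ because $\psi$ is constant on each training class. They are independent because the codes affinely span $\mathbb R^{k-1}$. Thus $G=WD^{1/2}$ up to an orthogonal factor. Finally, $W^TS_tW$ is the sample covariance of the codes. ■

The boundary between classes $i$ and $j$ has normal vector $w=WDd_{ij}$. We measure its quality by the population Fisher criterion
$$J_{ij}=\frac{\big(w^T(\mu_i-\mu_j)\big)^2}{w^T\Sigma_ww},\tag{1}$$
and write $J^O_{ij}$ and $J^U_{ij}$ for the two methods. For Gaussian classes with a common covariance, this number determines the whole ROC curve of the pair.

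## 3. Scatter Matrices of the Test Data

Add a test point $(x_0,y_0)$ to the sample. Let $N=n+1$ and $X=[x_0,\dots,x_n]$, and let $\Omega$ be the pseudo-inverse of the Gram matrix of these $N$ points after centering. We continue the numbering of conditions in Ye and Xiong (2006).

**C3:** With probability tending to one the $N$ points are affinely independent. There are numbers $\kappa=\kappa_n>0$ and $1\le\alpha<\infty$ such that $M=N\kappa\,\Omega$ satisfies
$$\|M\|=O_P(1),\qquad M_{00}\to1,\qquad (M^2)_{00}\to\alpha .$$

**C4:** There is a constant $L$ such that $E(w^Tx)^4\le L\,(E(w^Tx)^2)^2$ for all $w$ and $n$.

Condition C3 is a quantitative form of C2, and it concerns only the unlabeled Gram matrix. The proof of Lemma 3.1 shows that $1/\Omega_{ll}$ is the squared distance from $x_l$ to the affine hull of the other points, so C3 requires most of these distances to be nearly equal. We verify C3 in several settings in Section 5.

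A superscript $(l)$ marks an object computed without point $l$. Vectors and matrices are padded with zeros, and the factor $N\kappa$ is kept unchanged. The expectation over the test point, given the training set, is $E_0$. "Interpolant" always means the affine interpolant whose slope has minimum norm. We work on the event of affine independence, and begin with the standard deletion formulas.

**Lemma 3.1** *Let $M_l$ be column $l$ of $M$. For $v\in\mathbb R^N$, let $\hat v^{(l)}$ be the interpolant of the values $v_j$, $j\ne l$. Its slope is $X\Omega^{(l)}v$, with squared norm $v^T\Omega^{(l)}v$, and*
$$M^{(l)}=M-M_lM_l^T/M_{ll},\qquad (Mv)_l=M_{ll}\big(v_l-\hat v^{(l)}(x_l)\big).$$

**Proof** The slope is the usual minimum norm solution. Let $Xa$, with $a_l=0$ and $\sum_ja_j=1$, be the projection of $x_l$ onto the affine hull of the other points, and let $b=e_l-a$. Then $\hat v^{(l)}(x_l)=a^Tv$. Restoring point $l$ adds the orthogonal vector $(b^Tv)Xb/\|Xb\|^2$ to the slope. Hence $\Omega=\Omega^{(l)}+bb^T/\|Xb\|^2$ and $M_l=M_{ll}b$, which give both formulas. ■

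We next need a law of large numbers for deleted residuals. Its first step is the stability argument of Devroye and Wagner (1979). Let $T_K$ denote clipping to $[-K,K]$. For a function $q(x,y)$, the same letter denotes the vector of its values $q_l$ at the $N$ points.

**Lemma 3.2** *Let $r_l$ be the value at $(x_l,y_l)$ of a function computed symmetrically from the other points. Let $\rho\in\mathbb R^N$ be a permutation equivariant function of the sample. Suppose that*

1. *$r_0$ changes by $o_P(1)$ when point 1 is also deleted;*
2. *$E_0r_0^4=O_P(1)$;*
3. *$\rho_0=r_0+o_P(1)$ and $\|\rho\|^2=O_P(N)$.*

*Then for every deterministic sequence of functions $q$ with $Eq^4=O(1)$, and for some deterministic $K=K_n\to\infty$,*
$$q^T\rho/N=E_0[q_0r_0]+o_P(1),\qquad T_K(\rho)^T\rho/N=E_0r_0^2+o_P(1).\tag{2}$$

**Proof** Let $\vartheta$ be bounded and Lipschitz. Put $Z_l=\vartheta(q_l,r_l)$, and let $\bar Z_l$ be its expectation given the points other than $l$. If $r_0$ and $r_1$ are both computed from points $2,\dots,n$ alone, then $Z_0,Z_1,\bar Z_0,\bar Z_1$ change by $o(1)$ in $L^2$. After this change, $\bar Z_0=\bar Z_1$, and $Z_0,Z_1$ are conditionally independent with this mean. Therefore
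$$E|\bar Z_0-\bar Z_1|\to0,\qquad E(Z_0-\bar Z_0)(Z_1-\bar Z_1)\to0.$$
By exchangeability, $N^{-1}\sum_lZ_l-\bar Z_0\to0$. By the third hypothesis, $N^{-1}\sum_l\vartheta(q_l,\rho_l)-\bar Z_0\to0$ as well.

The first claim follows by letting $A\to\infty$ in
$$|qr-T_A(q)T_{A^2}(r)|\le(q^4+2r^2)/A.$$
For fixed $K$, the bound $|T_K(r)(r-T_A(r))|\le Kr^2/A$ similarly gives $T_K(\rho)^T\rho/N-E_0[T_K(r_0)r_0]\to0$. This remains true if $K\to\infty$ slowly enough. Since $0\le r^2-T_K(r)r\le r^4/K^2$, the second claim follows. ■

We now compare $\psi$ with population ridge regression. Define
$$B=(\Sigma_t+\kappa I)^{-1}H,\qquad u=\phi_y-B^Tx,\qquad \nu=\psi(x)-B^Tx .$$
Part (c) below has the form of the known risk formula for minimum norm regression (Hastie et al., 2022; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Those papers assume independent noise in the responses. Class codes do not have that structure, so we give a proof from C3 and C4.

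**Lemma 3.3** *Assume C3 and C4. Then*

*(a) $E_0[q\nu]\to0$ for every deterministic sequence $q(x,y)$ with $Eq^2=O(1)$;*

*(b) $\kappa W^TW=E[\phi_yu^T]+o_P(1)$;*

*(c) $E_0[\nu\nu^T]=(\alpha-1)E[uu^T]+o_P(1)$.*

**Proof** By polarization it suffices to fix $\theta\in\mathbb R^{k-1}$ and treat the bounded response $h=\theta^T\phi_y$. Put $\hat w=W\theta$ and $\beta=B\theta$, and write $u,\nu$ for $\theta^Tu,\theta^T\nu$.

We use two facts repeatedly. First, let $v$ be a vector whose entries, apart from entry 1, are exchangeable. Then $\|v\|^2=O_P(N)$ implies $v_0=O_P(1)$, and $\|v\|^2=o_P(N)$ implies $v_0\to0$. Second, let $g$ be an affine function computed from the training set. By C4, $E_0g^4\le8L(E_0g^2)^2$. The Paley–Zygmund inequality then shows that $g(x_0)=O_P(1)$ implies $E_0g^2=O_P(1)$, and hence $E_0g^4=O_P(1)$.

The first fact gives $M_{01}\to0$, so $\|(M-M^{(1)})e_0\|\to0$ by Lemma 3.1. Thus $M^{(1)}$ also satisfies the three relations in C3.

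*Step 1: first moments.* Let $\rho=Mh$ and $r_l=h_l-\hat h^{(l)}(x_l)$. By Lemma 3.1,
$$r_l=\rho_l/M_{ll},\qquad \rho-\rho^{(l)}=r_lM_l.\tag{3}$$
So $r_0=O_P(1)$ and $\|\rho-\rho^{(l)}\|=O_P(1)$ for each fixed $l$. In particular $\rho_0-\rho_0^{(1)}\to0$. With the two facts above, this verifies the hypotheses of Lemma 3.2. In the first formula of (2) we may also replace $\rho$ by $\rho^{(0)}$. Note that $r_0=u-\nu$ at the test point.

Taking $q=1$ gives $E_0\nu\to0$, since $M$ annihilates constant vectors. Taking $q=w^Tx$ with $w^T\Sigma_tw=O(1)$ gives $\kappa w^T\hat w=w^T(H\theta-\Sigma_t\hat w)+o_P(1)$, that is,
$$w^T(\Sigma_t+\kappa I)(\hat w-\beta)\to0.$$
Given $q$ as in (a), choose $w=(\Sigma_t+\kappa I)^{-1}E[qx]$. Then $w^T\Sigma_tw\le E[q\,w^Tx]$, so $w^T\Sigma_tw\le Eq^2$. As $\nu=E_0\nu+(\hat w-\beta)^Tx$, this proves (a). The same bound with $q=h$, together with C4, shows that $Eu^4=O(1)$. Taking $q=h$ in (2) gives $\kappa\|\hat w\|^2=E[hu]+o_P(1)$, which is (b).

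*Step 2: interpolating the residuals.* Let $K\to\infty$ be as in (2), and put $t=T_K(\rho)$ and $t^{(l)}=T_K(\rho^{(l)})$. Let $g_l$ be the value at $x_l$ of the interpolant of $t^{(l)}$ on the points other than $l$. By (3),
$$t-t^{(0)}=r_0\Lambda M_0,$$
where $\Lambda$ is diagonal with entries in $[0,1]$. With probability tending to one we may take $\Lambda_{jj}=1$ outside the set $\mathcal B=\{j:|\rho_j|>K/2\}$. Since
$$\sum_l\sum_{j\in\mathcal B}M_{jl}^2\le|\mathcal B|\,\|M\|^2\le4\|\rho\|^2\|M\|^2/K^2=o_P(N),$$
exchangeability gives $\sum_{j\in\mathcal B}M_{j0}^2\to0$. Hence $M_0^T\Lambda M_0\to\alpha$. By Lemma 3.1, $(Mt)_0=-M_{00}g_0+r_0M_0^T\Lambda M_0$, and so
$$g_0=(\alpha\rho-Mt)_0+o_P(1).\tag{4}$$
The same argument applies after point 1 is deleted. Also, for fixed $l$,
$$\|Mt-M^{(l)}t^{(l)}\|\le\|M\|\,\|t-t^{(l)}\|+\|M_l\|\,|(Mt)_l|/M_{ll}=O_P(1).\tag{5}$$
By (3)–(5) and the two facts, Lemma 3.2 applies to $g_l$ and the vector $\alpha\rho-Mt$. With $q=u$ it gives
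$$u^T(\alpha\rho-Mt)/N=E_0[u_0g_0]+o_P(1).$$
Now $Eu=0$ and $E[ux]=\kappa\beta$, while $g_0$ is affine in $x_0$ with slope $X\Omega^{(0)}t^{(0)}$. Using (5),
$$E_0[u_0g_0]=(h-u)^TM^{(0)}t^{(0)}/N=(h-u)^TMt/N+o_P(1).$$
The terms $u^TMt$ cancel, leaving $\alpha\,u^T\rho/N=\rho^Tt/N+o_P(1)$. By (2), this says
$$\alpha E_0[u(u-\nu)]=E_0(u-\nu)^2+o_P(1).$$
Since $E_0[u\nu]\to0$ by (a), part (c) follows. ■

To express the result in the language of LDA, define the $(k-1)\times(k-1)$ matrices
$$F_n=H^T(\Sigma_w+\kappa I)^{-1}H,\qquad V_n=H^T\Sigma_w(\Sigma_w+\kappa I)^{-2}H .$$

**C5:** $F_n\to F$ and $V_n\to V$.

As $V_n\preceq F_n$, this holds along a subsequence whenever $F_n$ is bounded. In a fixed model it follows from C3. Indeed $N\kappa/M_{00}\le\|x_0-x_1\|^2$ forces $\kappa\to0$, and then
$$F=V=H^T\Sigma_w^{-1}H,\qquad d_{ij}^TFd_{ij}=\Delta_{ij}^2.\tag{6}$$
The eigenvalues $\lambda_1,\dots,\lambda_{k-1}$ of this $F$ are those of the population LDA problem.

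**Theorem 3.1** *Assume C3–C5, and let $s(x)=(I+F)\psi(x)$. Then $\kappa W^TW\to(I+F)^{-1}$. On test data, the mean of $s$ in class $i$ converges to $F\phi_i$, and the within-class scatter matrix of $s$ converges to*
$$\Gamma=\alpha V+(\alpha-1)I .$$

**Proof** From $\Sigma_t=\Sigma_w+HH^T$ we get $B=(\Sigma_w+\kappa I)^{-1}H(I+F_n)^{-1}$. Let $z=H^T(\Sigma_w+\kappa I)^{-1}(x-\mu_y)$, so that $E[z\mid y]=0$ and $Ezz^T=V_n$. Then
$$(I+F_n)u=\phi_y-z,\qquad (I+F_n)\psi(x)=F_n\phi_y+z+(I+F_n)\nu .$$
The first identity and Lemma 3.3(b) give the limit of $\kappa W^TW$. By part (a), $\nu$ is asymptotically orthogonal to $z$ and to the class indicators. By part (c), the second moment of $(I+F_n)\nu$ tends to $(\alpha-1)(I+V)$. Adding $V$ gives $\Gamma$. ■

Both scalars in C3 can be estimated from the eigenvalues of $S_t$:
$$\hat\kappa=\frac n{\mathrm{trace}(S_t^+)},\qquad \hat\alpha=\frac{(n-1)\,\mathrm{trace}((S_t^+)^2)}{\mathrm{trace}(S_t^+)^2}.\tag{7}$$
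By C3 and exchangeability, $\mathrm{trace}(M)/N\to1$ and $\mathrm{trace}(M^2)/N\to\alpha$. The matrix $M^{(0)}$ is a bounded rank one perturbation of $M$, and its nonzero eigenvalues are those of $(N\kappa/n)S_t^+$. Hence $\hat\kappa/\kappa\to1$ and $\hat\alpha\to\alpha$. Substituting $G=W(W^TW)^{-1/2}$ in Theorem 3.1 now gives the geometry of the null space.

**Corollary 3.1** *In a fixed model satisfying C3 and C4, the transformation $G$ of OLDA or NLDA satisfies*
$$\|G^T(c_i-c_j)\|^2/\hat\kappa\;\to\;\Delta_{ij}^2+1/\pi_i+1/\pi_j ,$$
*and the eigenvalues of $G^TS_bG/\hat\kappa$ converge to $1+\lambda_1,\dots,1+\lambda_{k-1}$.*

For ULDA, $\|G^T(c_i-c_j)\|^2\to1/\pi_i+1/\pi_j$ whatever the means are. Making the features uncorrelated therefore erases the distances between the classes, and orthogonalization recovers them.

## 4. Relationship Between OLDA and ULDA

The matrix $\Gamma$ has two parts. The part $\alpha V$ comes from variation within the classes, and the part $(\alpha-1)I$ is isotropic noise caused by interpolation. We compare the two methods on each part separately, beginning with the second.

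**Lemma 4.1** *Let $F\succeq0$, $d\ne0$ and $b=(I+F)^{-1}d$. Then $0\le b^TFd/\|b\|\le d^TFd/\|d\|$, with equality on the right if and only if $d$ is an eigenvector of $F$.*

**Proof** Take $\|d\|=1$. Let $\lambda$ be a random eigenvalue of $F$, with probabilities given by the squared coordinates of $d$ in an eigenbasis. Since $1/(1+\lambda)$ decreases in $\lambda$,
$$b^TFd=E\frac\lambda{1+\lambda}\le E\lambda\;E\frac1{1+\lambda}\le E\lambda\,\Big(E\frac1{(1+\lambda)^2}\Big)^{1/2}=d^TFd\,\|b\| .$$
Equality holds exactly when $\lambda$ is constant. ■

We can now state the comparison.

**Theorem 4.1** *Assume C3–C5 and $\tau_1F\preceq V\preceq\tau_2F$, where $0<\tau_1\le\tau_2$. For every pair with $Fd_{ij}\neq0$, the two Fisher criteria converge, and*
$$\lim J^U_{ij}\;\le\;\frac{(\tau_1+\tau_2)^2}{4\tau_1\tau_2}\,\lim J^O_{ij}.\tag{8}$$
*In particular, in every fixed model satisfying C3 and C4, and for every pair,*
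$$\lim J_{ij}^U\;\le\;\lim J^O_{ij}=\frac{\Delta_{ij}^4}{\alpha\Delta_{ij}^2+(\alpha-1)(1/\pi_i+1/\pi_j)}.\tag{9}$$
*If $\alpha>1$, the two limits in (9) are equal if and only if $d_{ij}$ is an eigenvector of $F$. If $\alpha=1$, they are equal if and only if $Fd_{ij}$ is one.*

**Proof** Write $d=d_{ij}$ and $b=(I+F)^{-1}d$. By Lemma 2.1 and Theorem 3.1, $D^O/\kappa\to I+F$ and $D^U\to I$. So OLDA asymptotically uses the statistic $d^Ts$, and ULDA uses $b^Ts$. The criteria converge to $J(d)$ and $J(b)$, where
$$\frac1{J(v)}=\alpha\,\frac{v^TVv}{(v^TFd)^2}+(\alpha-1)\,\frac{\|v\|^2}{(v^TFd)^2}.\tag{10}$$
By Lemma 4.1, the second term is no larger at $d$ than at $b$.

For the first term, write $V=F^{1/2}AF^{1/2}$, where $A$ acts on $\mathrm{range}(F)$ with eigenvalues in $[\tau_1,\tau_2]$. Let $\mathcal K\ge1$ be the constant in (8). The Kantorovich inequality states that $(a^TAa)(a^TA^{-1}a)\le\mathcal K\|a\|^4$. With $a=F^{1/2}d$, it combines with the Cauchy–Schwarz inequality to give
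$$(b^TFd)^2\le(b^TVb)(a^TA^{-1}a)\le\mathcal K\,\frac{(b^TVb)(d^TFd)^2}{d^TVd}.$$
Thus $1/J(d)\le\mathcal K/J(b)$, which is (8).

In a fixed model, (6) gives $\tau_1=\tau_2=1$ and the value in (9). The first terms of (10) then agree exactly when $F^{1/2}b$ is parallel to $F^{1/2}d$, that is, when $Fd$ is an eigenvector. Lemma 4.1 settles equality for the second terms. ■

The constant in (8) is also one in the spherical model $\Sigma_w=\sigma I$ with $\kappa/\sigma$ bounded, since there $V_n=\frac\sigma{\sigma+\kappa}F_n$. Remark 1 shows that the constant cannot be improved in general. No inequality of this kind holds in the opposite direction, as the next result shows.

**Theorem 4.2** *Assume C3–C5, equal priors and $\alpha>1$. Let $q=\mathrm{rank}(F)\ge1$ and $k\ge4q+1$. Then, for at least half of all pairs,*
$$\lim J_{ij}^U\le\frac{50\,q^2}{(\alpha-1)k}.$$

**Proof** With $d$ and $b$ as above, let $\eta=b^TFd/\|d\|^2\in[0,1)$. Then $\|b\|\ge b^Td/\|d\|=(1-\eta)\|d\|$. Since $\|d\|^2=2k$ and $\Gamma\succeq(\alpha-1)I$,
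$$\lim J^U_{ij}=\frac{(b^TFd)^2}{b^T\Gamma b}\le\frac{2k\eta^2}{(\alpha-1)(1-\eta)^2}.$$
The average of $dd^T/\|d\|^2$ over all pairs is $I/(k-1)$. So the average of $\eta$ is $\mathrm{trace}(F(I+F)^{-1})/(k-1)\le q/(k-1)$. At least half of the pairs therefore have $\eta\le2q/(k-1)\le1/2$. Finally, $32k/(k-1)^2\le50/k$ for $k\ge5$. ■

This bound does not depend on how far apart the means are. When many classes share a few discriminant dimensions, no amount of separation helps ULDA on these pairs, whereas the limit for OLDA in (9) grows without bound. This agrees qualitatively with the dependence on $k$ in the experiments of Ye and Xiong (2006).

## 5. Gaussian Classes

In this section we verify C3, and then dispense with it for fixed Gaussian models. We first show that C3 tolerates $o(n)$ arbitrary features.

**Lemma 5.1** *Let $\Pi$ be a deterministic orthogonal projection whose null space has dimension $o(n)$. If $\Pi x$ satisfies C3, then so does $x$, with the same $\kappa$ and $\alpha$.*

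**Proof** Let $\tilde M$ be the matrix in C3 for $\Pi x$. The two centered Gram matrices differ by a positive semidefinite matrix of rank $o(n)$. Hence $0\preceq M\preceq\tilde M$ and $\mathrm{rank}(\tilde M-M)=o(n)$, so $\|\tilde M-M\|_F^2=o_P(n)$. By exchangeability, $\|(\tilde M-M)e_0\|\to0$. ■

For example, C3 holds with $\alpha=1$ whenever the Gram matrix of the points $\Pi x_l$ is a deterministic multiple of $I+o_P(1)$ in operator norm. This is the simplex geometry of Hall et al. (2005), and it needs no normality. For general spectra we use the following lemma, proved by the usual resolvent method (Bai and Silverstein, 2010).

**Lemma 5.2** *Let $g_j$ be independent standard normal vectors in $\mathbb R^n$, and let $\sigma_j\ge0$ be summable. Put $A=(n\kappa)^{-1}\sum_j\sigma_jg_jg_j^T$ and $f_j=\sigma_j/(\sigma_j+\kappa)$. Suppose that*
$$\frac1n\sum_jf_j\to1,\qquad\gamma_n=\frac1n\sum_jf_j(1-f_j)\to\gamma .$$
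*If $\gamma>0$, then $\|A^{-1}\|$ is bounded by a constant with probability tending to one, $\mathrm{trace}(A^{-1})/n\to1$, and $\mathrm{trace}(A^{-2})/n\to1/\gamma$. If $\gamma=0$, then $\mathrm{trace}((A+I)^{-1})/n\to0$.*

**Proof** Fix $t>0$. Let $\zeta=\mathrm{trace}((A+tI)^{-1})/n$ and $\zeta_j=g_j^T(A_j+tI)^{-1}g_j/n$, where $A_j$ omits term $j$. The variance of a Gaussian quadratic form and eigenvalue interlacing give $E|\zeta_j-\zeta|\le3/(t\sqrt n)$. By the Sherman–Morrison formula,
$$1-t\zeta=\frac1n\sum_j\chi_j(\zeta_j),\qquad\chi_j(z)=\frac{f_jz}{1-f_j+f_jz}.$$
Direct calculation shows that
$$|\chi_j(z')-\chi_j(z)|\le\frac{f_j|z'-z|}{\min(1,z)},\qquad f_j-\chi_j(z)=\frac{f_j(1-f_j)(1-z)}{1-f_j+f_jz}.\tag{11}$$
Hence, for some $\zeta^*$ between $1$ and $\zeta$,
$$t\zeta=(1-\zeta)\gamma_n/\zeta^*+o_P(1)/\min(1,\zeta).\tag{12}$$
If $\gamma=0$, multiplying by $\min(1,\zeta)$ and using $\zeta\le1/t$ shows that $\zeta\to0$.

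Let $\gamma>0$. On the event $\zeta\le\eta<1$, monotonicity of $\chi_j$ and (11) at $z=\eta$ give $t\eta\ge(1-\eta)\gamma-o_P(1)$. For small $\eta$ this event therefore has vanishing probability, and (12) becomes
$$t\zeta\zeta^*=(1-\zeta)\gamma+o_P(1).$$
It follows in turn that $\zeta\le1+o_P(1)$, that $1-\zeta\le t/\gamma+o_P(1)$, and that
$$\zeta=1-t/\gamma+O(t^2)+o_P(1).\tag{13}$$

Next let $f_j'=2f_j/(1+f_j)\le\min(1,2\sigma_j/\kappa)$. Then $\sum_jf'_j\ge n(1+\gamma/2-o(1))$. For weights in $[0,1]$, the comparison inequality of Gordon (1985) and Gaussian concentration give
$$\lambda_{\min}\Big(\sum_jf_j'g_jg_j^T\Big)^{1/2}\ge\Big(\sum_jf'_j\Big)^{1/2}-\sqrt n-O_P(1).$$
This bounds $\|A^{-1}\|$. Consequently, with probability tending to one,
$$\zeta=\mathrm{trace}(A^{-1})/n-t\,\mathrm{trace}(A^{-2})/n+O(t^2).$$
Compare with (13) at $t$ and $2t$, and let $t\to0$. ■

From now on, class $i$ has distribution $N(\mu_i,\Sigma_w)$, where $\Sigma_w$ has eigenvalues $\sigma_j$ and rank greater than $n$. Define $\kappa$ and $\alpha_n$ by
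$$\sum_j\frac{\sigma_j}{\sigma_j+\kappa}=n,\qquad\frac1{\alpha_n}=1-\frac1n\sum_j\frac{\sigma_j^2}{(\sigma_j+\kappa)^2}.\tag{14}$$

**Theorem 5.1** *If $\alpha_n\to\alpha<\infty$, then C3 and C4 hold, for arbitrary means.*

**Proof** Condition C4 holds with $L=24+8/\min_i\pi_i$. Let $\Pi$ project onto the orthogonal complement of the means. Then $\Pi x$ is a centered Gaussian vector. By interlacing, replacing $\Sigma_w$ by $\Pi\Sigma_w\Pi$ changes each sum in (14) by at most $k$. On the vectors of zero sum, the matrix $\tilde M$ for $\Pi x$ therefore has the law of $(N/n)A^{-1}$ in Lemma 5.2, with $\gamma=1/\alpha$. This law is orthogonally invariant and its norm is bounded. So $\tilde M_{00}$ and $(\tilde M^2)_{00}$ differ by $o_P(1)$ from the normalized traces, which tend to $1$ and $\alpha$. Now apply Lemma 5.1. ■

**Remark 1** *The constant in (8) is attained for all $0<\tau_1<\tau_2<1$. Take $k=3$ and $\Sigma_w=\mathrm{diag}(\sigma_1,\sigma_2,n^{-1}I_{n^2})$ with $\sigma_r/(\sigma_r+1)=\tau_r$, so that $\kappa\to1$ and $\alpha=1$. Place the means in the first two coordinates so that $I+F=t\,\mathrm{diag}(\tau_1,\tau_2)$, where $t>1/\tau_1$. Then $V=\mathrm{diag}(\tau_1,\tau_2)F$. Choose the orientation of the codes so that $F^{1/2}d_{12}=(c,c)^T$. By (10), the limits for ULDA and OLDA are $c^2(1/\tau_1+1/\tau_2)$ and $4c^2/(\tau_1+\tau_2)$.*

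A *fixed Gaussian model* is a fixed model with Gaussian classes and a common covariance of infinite rank. It remains to treat the spectra for which $\alpha_n$ is unbounded.

**Lemma 5.3** *In a fixed Gaussian model, along any subsequence with $\alpha_n\to\infty$,*
$$\sup_{0\ne w\in\mathcal N}\frac{w^T\Sigma_bw}{w^T\Sigma_ww}\to0 .$$

**Proof** Let $U$ be an orthonormal basis of the span of the means, and let $\Pi=I-UU^T$. In this proof, $\sigma_j$ and $v_j$ denote the nonzero eigenvalues and corresponding eigenvectors of $\Pi\Sigma_w\Pi$. Write
$$\Pi x=\sum_j\sqrt{\sigma_j}\,g_jv_j,\qquad U^Tx=U^T\mu_y+\Theta^Tg+z .$$
Here the $g_j$ are independent standard normal variables, $\Theta$ has square summable columns, and $z$ is centered Gaussian. The variables $g,y,z$ are independent. The covariance $\Sigma_z$ is nonsingular. Otherwise $x$ would determine a nonconstant function of $y$, which is impossible when the distances $\Delta_{ij}$ are finite.

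For $w\in\mathcal N$, put $a=U^Tw$ and $\omega=(\sqrt{\sigma_j}\,v_j^Tw)_j+\Theta a$. Then $w^Tx=a^TU^T\mu_y+a^Tz+\omega^Tg$. With $C$ denoting constants of the model,
$$w^T\Sigma_bw\le C\|a\|^2,\qquad w^T\Sigma_ww\ge\|\omega\|^2.\tag{15}$$
Let $\xi=(\Sigma_z^{-1/2}z,\phi_y)$. Let $Z$ and $\Xi$ contain the training values of $g$ and $\xi$, expressed in an orthonormal basis of the vectors of zero sum in $\mathbb R^n$. Thus $Z$ has $n-1$ rows of independent standard normal entries and is independent of $\Xi$. Since $w^Tx$ is constant on each training class,
$$Z\omega=-\Xi\eta\quad\text{for some }\eta\text{ with }\|a\|\le C\|\eta\|.\tag{16}$$

Split the indices into a head $\{j:\sigma_j>\kappa\}$ and a tail, marked by the subscripts 1 and 2. With $f_j=\sigma_j/(\sigma_j+\kappa)$, we have $\sum_jf_j=n+O(1)$ and $\sum_jf_j(1-f_j)=o(n)$. Hence the head has $n+o(n)$ elements and $\sum_{\rm tail}\sigma_j=o(n\kappa)$. Let $A=Z\,\mathrm{diag}(\sigma_j)Z^T/(n\kappa)$, with tail part $A_2$. Because $w\in\mathrm{range}(S_t)$, the vector $\omega-\Theta a$ lies in the range of $\mathrm{diag}(\sigma_j)Z^T$. Therefore (16) can be written as
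$$-\Xi\eta=Z_1\omega_1-A_2A^{-1}(\Xi\eta+Z\Theta a)+Z_2\Theta_2a.\tag{17}$$
With probability tending to one, $\|\Xi\|+\|Z\Theta\|\le C\sqrt n$. Also $\|Z_2\Theta_2\|=o_P(\sqrt n)$, since $\Theta$ is fixed and the head grows.

Fix a small $\delta>0$. We have $\mathrm{trace}(A_2)=o_P(n)$, and by Lemma 5.2 all but $o_P(n)$ eigenvalues of $A$ exceed 1. So all but $o_P(n)$ singular values of $A_2A^{-1}$ are below $\delta$. By the Marchenko–Pastur law with aspect ratio one (Bai and Silverstein, 2010), the fraction of eigenvalues of $Z_1Z_1^T$ below $\delta^2n$ tends to $\pi^{-1}\int_0^\delta\sqrt{4-t^2}\,dt>\delta/2$. Intersect the two corresponding subspaces. With probability tending to one, this gives an orthogonal projection $Q$ of rank $\lceil\delta n/3\rceil$, depending only on $Z$, such that
$$\|QZ_1\|\le\delta\sqrt n,\qquad\|QA_2A^{-1}\|\le\delta .$$
The vector $\xi$ has mean zero, identity covariance and finite fourth moments, so $\Xi^TQ\Xi/n\to(\delta/3)I$. Applying $Q$ to (17) gives, uniformly in $w$,
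$$\big(\sqrt{\delta/3}-C\delta-o_P(1)\big)\|\eta\|\le\delta\|\omega\| .$$
For small $\delta$, (15) and (16) now bound the ratio by $C\delta$ with probability tending to one. ■

Let $P_{ij}$ be the probability, given the training set, that a method ranks classes $i$ and $j$ in the wrong order, for a test point equally likely to come from either. With equal priors, the expected rank of the true class is $1+\frac2k\sum_{i<j}P_{ij}$. A method is *Bayes consistent* if its overall error converges to the Bayes error. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2** *In every fixed Gaussian model, and for every pair,*
$$J^U_{ij}\le J^O_{ij}+o_P(1),\qquad J^O_{ij}=\frac{\Delta_{ij}^4}{\alpha_n\Delta_{ij}^2+(\alpha_n-1)(1/\pi_i+1/\pi_j)}+o_P(1).$$
*If the priors are equal, the following also hold.*

*(a) $P_{ij}^O=\Phi\big(-\tfrac12\sqrt{J^O_{ij}}\big)+o_P(1)$, and $P^O_{ij}\le P^U_{ij}+o_P(1)$.*

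*(b) OLDA and NLDA are Bayes consistent if and only if $\alpha_n\to1$. If $\alpha_n\not\to1$, no classifier applied to the transformed data is Bayes consistent.*

*(c) ULDA is Bayes consistent only if $\alpha_n\to1$ and all class means have the same Mahalanobis distance from the global mean.*

**Proof** It suffices to consider subsequences with $\alpha_n\to\alpha\in[1,\infty]$. Given the training set, the transformed classes are Gaussian with a common covariance. If $\alpha=\infty$, Lemma 5.3 shows that their total variation distances tend to zero. Both criteria then tend to $0$ and both pairwise errors to $1/2$, and with equal priors every classifier has limiting error $1-1/k$. All the claims follow in this case.

Let $\alpha<\infty$. Theorems 5.1 and 4.1 give the first display. By Theorem 3.1 and (6), the law of $s$ in class $i$ converges to
$$N(F\phi_i,\Gamma),\qquad\Gamma=F+(\alpha-1)(I+F).\tag{18}$$
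With equal priors the codes have equal length. By Lemma 2.1, the limiting rules maximize
$$\phi_i^Ts-\tfrac12\phi_i^TF\phi_i\quad\text{(OLDA)},\qquad\phi_i^T(I+F)^{-1}s\quad\text{(ULDA)}.\tag{19}$$
Ties have probability zero under (18), because $Fd_{ij}\ne0$. So the error probabilities converge to those of these rules.

(a) Any threshold rule on $w^Tx$ has $P_{ij}\ge\Phi(-\frac12\sqrt{J_{ij}})$, with equality for the correctly oriented threshold midway between the projected means. The limiting OLDA rule uses that threshold.

(b) The statistic $s_0=H^T\Sigma_w^{-1}x$, defined as a limit in $L^2$, is sufficient for $y$. It has law $N(F\phi_i,F)$ in class $i$. The Bayes rule is the first rule in (19) applied to $s_0$, so OLDA is consistent when $\alpha=1$.

If $\alpha>1$, then (18) is the law of $s_0$ plus independent nonsingular Gaussian noise. Given this sum, $s_0$ has full support on $\mathrm{range}(F)$. The Bayes decision is almost surely unique, and its $i$-th region contains a neighborhood of $F\phi_i$. Every function of the sum therefore differs from the Bayes decision with positive probability, and the optimal error under (18) exceeds the Bayes error. Since $\Gamma$ is nonsingular, the convergence to (18) holds in total variation. The optimal error on the transformed data thus converges to this larger value.

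(c) By (b) we may assume $\alpha=1$. The limiting regions of ULDA are cones in $\mathrm{range}(F)$. If they agree almost everywhere with the Bayes regions, then every closed Bayes region contains the origin. All the Bayes scores are then equal at the origin, so $\phi_i^TF\phi_i=\mu_i^T\Sigma_w^{-1}\mu_i$ does not depend on $i$. ■

For $k\ge3$, the last condition in (c) fails for almost all configurations of means. The number $\alpha_n$ is the one that separates benign, tempered and catastrophic overfitting in regression (Bartlett et al., 2020; Mallinar et al., 2022). It tends to $1$ for $\sigma_j=1/(j\log^2(j+1))$, to $a$ for $\sigma_j=j^{-a}$ with $a>1$, and to infinity for $\sigma_j=e^{-j}$.

**Remark 2** *Part (a) cannot be extended to the overall error. In (18), put classes $2,\dots,k$ at one point and class 1 at distance $\Delta$, and take $\alpha=1+\Delta^4/(8k\log k)$. As $k\to\infty$, the score $S=\phi_1^Ts$ tends in law to $N(\Delta^2,\Delta^2)$ in class 1 and to $N(0,\Delta^2)$ in the other classes. The largest of the remaining scores is asymptotic to $\sqrt{2(\alpha-1)k\log k}=\Delta^2/2$. In the limit, ULDA selects class 1 when $S>\Delta^2/2$, and OLDA does so when $S>\Delta^2$. Thus $k$ times the accuracy tends to $2\Phi(\Delta/2)$ for ULDA, and to the smaller number $\frac12+\Phi(\Delta)$ for OLDA. For a fixed large $k$, the inequality survives a small perturbation that makes the means distinct.*

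## 6. Calibrated Orthogonal LDA

The parameters of (18) can all be estimated from the decomposition that OLDA already computes. Algorithm 1 substitutes these estimates into the optimal rule for (18). It needs neither cross-validation nor held-out data, and it allows unequal priors.

**Algorithm 1: Calibrated OLDA**

**Input:** training data with global centroid $c$ and class frequencies $\hat\pi_i$, and a test point $x$

**Output:** a class label

1. Form the codes $\phi_i$ from the frequencies $\hat\pi_i$;
2. $W\leftarrow S_t^+\,\frac1n\sum_l(x_l-c)\phi_{y_l}^T$;
3. Compute $\hat\kappa$ and $\hat\alpha$ by (7);
4. $\hat F\leftarrow(\hat\kappa W^TW)^{-1}-I$, with negative eigenvalues set to zero;
5. $\hat s\leftarrow(I+\hat F)W^T(x-c)$ and $\hat A\leftarrow(\hat\alpha\hat F+(\hat\alpha-1)I)^+\hat F$;
6. Return the class $i$ that maximizes $\phi_i^T\hat A(\hat s-\frac12\hat F\phi_i)+\log\hat\pi_i$.

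For $k\le n\le m$, the cost is dominated by one reduced SVD of the centered data. It is $O(mn^2)$, as for OLDA.

**Theorem 6.1** *Consider a fixed Gaussian model with arbitrary priors and bounded $\alpha_n$. The error of Algorithm 1 exceeds by $o_P(1)$ the smallest error of any classifier applied to the transformed data, even one that knows the distribution. In particular, it is asymptotically no worse than NLDA, OLDA and ULDA. It is Bayes consistent if $\alpha_n\to1$.*

**Proof** Pass to a subsequence with $\alpha_n\to\alpha$. The output does not depend on the orientation of the codes, so we may choose them to converge to the population codes. Using them changes $\psi$ by an affine map that tends to the identity. By Theorem 3.1 and (7), $\hat F\to F$ and $\hat\alpha\to\alpha$, and $\hat s$ has the limit law (18).

If $\alpha>1$, then $\hat A\to\Gamma^{-1}F$. The scores converge to the optimal scores for (18), which almost surely have no ties. Convergence in total variation completes this case.

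Let $\alpha=1$. The Cauchy–Schwarz inequality gives $\hat\alpha\ge1$, so $0\preceq\hat A\preceq I$. The function $\lambda^{3/2}/(\hat\alpha\lambda+\hat\alpha-1)$ tends to $\lambda^{1/2}$ uniformly on bounded sets, so $\hat AF^{1/2}\to F^{1/2}$. The limit law of $\hat s$ is supported on $\mathrm{range}(F)$. The scores therefore converge to $\phi_i^Ts_0-\frac12\phi_i^TF\phi_i+\log\pi_i$, which define the Bayes rule. ■

## 7. Conclusions

We have analyzed the step that separates OLDA and NLDA from ULDA. The three methods overfit in exactly the same way, since they share a subspace. The Euclidean metric on that subspace, however, records the population Mahalanobis distances. OLDA keeps this metric and ULDA discards it. As a result, in a fixed model OLDA is asymptotically at least as good on every pair of classes, can be arbitrarily better, and can be Bayes consistent where ULDA is not. The same metric supplies the parameters of the best classifier on the null space for Gaussian classes.

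Our results are asymptotic, with the number of classes held fixed. Finite sample bounds that allow $k$ to be proportional to $n$ would be closer to the setting of face recognition. The regularized form of OLDA is also not covered. Its training classes do not collapse, so its nearest neighbor rule is no longer linear and requires a separate analysis.
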